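# Privileged Information from Former Students: A Long Enough Chain Attains the Oracle Rate for Every VC Class

Claude

*Autonomous unpublished manuscript*

## Abstract

In *Learning Using Privileged Information*, an oracle that reveals the losses of the best decision function improves the learning rate from $1/\sqrt n$ to $1/n$. We show that the oracle can be replaced by a long chain of ordinary students. Each student receives $n$ fresh examples. The previous student, who knows only her own training data, reads them in order and attaches one bit to each. For every bounded loss class of VC-dimension $V\le n$ and every distribution, one fixed rule gives excess risk $O(V\ln(3n/V)/n)$ after $540\,n^5(3n/V)^{4V}$ generations. No noise condition is needed. For worst-case classes, this rate is optimal up to the logarithm, and a number of generations exponential in $V$ is necessary.

## 1 Introduction

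A supervised learner receives $n$ labeled examples and looks for a function whose risk is close to the smallest risk in a space $\mathcal H$ of VC-dimension $V$. If some function in $\mathcal H$ makes no errors, the excess risk can be made of order $V/n$. Otherwise the worst-case rate is $\sqrt{V/n}$.

The *Learning Using Privileged Information (LUPI)* paradigm [18] tries to close this gap with a teacher, who annotates the training examples but is absent at test time. The ideal teacher knows the best function $h^*\in\mathcal H$ and reveals its losses. The student then solves

$$\forall\,1\le i\le n,\qquad \ell(h(x_i),y_i)\le \ell(h^*(x_i),y_i).\tag{1}$$

Pechyony and Vapnik [13] call this algorithm *OracleERM*. Its rate is $1/n$, up to a logarithm, for every distribution. They obtain the same rate without the oracle, provided that some correcting function reproduces the losses of $h^*$ and that further conditions hold, including a variance condition. In both results the privileged information already reflects $h^*$.

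This leaves the question "*Where does a good teacher come from?*" Human teachers are former students. We therefore consider a chain of students, one per generation. Each student sees $n$ fresh examples, with one bit per example supplied by his predecessor. Later he teaches his successor. Nobody knows $h^*$ or the distribution, and only these bits are handed down.

There is a reason to doubt that such a chain can reach the rate $1/n$. Comparing two functions to accuracy $1/n$ may take $n^2$ examples, that is, $n$ generations. But $n$ bits need not identify an element of $\mathcal H$, and copying a function through its values on a new sample may cost about $V/n$ in risk each time. Over $n$ generations these errors could erase all progress.

The following algorithm, which we call *Inherited ERM*, avoids this accumulation. We describe it for the $0/1$ loss. The teacher's bit says whether an example is *marked*. A student's *notebook* has $n$ slots. Slot $i$ holds his $i$-th example if it is marked, and is blank otherwise. A notebook is *consistent* if it can be cut into a prefix and a suffix, each classified without error by some function in $\mathcal H$. The teacher starts with her own notebook and does the following for $i=1,\dots,n$.

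- If slot $i$ is occupied, she erases it and leaves the student's $i$-th example unmarked.
- If slot $i$ is blank, she tosses a fair coin. On heads she writes the student's $i$-th example there and marks it, provided that the notebook stays consistent. Otherwise the example is unmarked.

After this pass the notebook contains exactly the student's marked examples, so he can reconstruct it from the bits. He outputs any $h\in\mathcal H$ that is correct on the marked examples in one half of his sample. By consistency, at least one half admits such a function. Thus he runs OracleERM on half of the sample, with the bits in place of the oracle's losses.

Our main result, Theorem 4.3, covers every loss with range $[0,1]$ and VC-dimension $V\le n$, and every distribution. In each generation $T\ge 540\,n^5(3n/V)^{4V}$, with probability at least $1-\delta$, the excess risk is

$$O\!\left(\frac{V\ln(3n/V)+\ln(1/\delta)}{n}\right).$$

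This is the guarantee of OracleERM. We also prove two lower bounds. For some classes, even an omniscient teacher with $n$ bits cannot beat $V/n$. For another class, if $V$ is large and $V\le n\le2^{V/22}$, no chain of at most $2^{V/22}$ students beats the ordinary rate $\sqrt{V/n}$.

Two features of the model should be kept in mind. First, the whole chain consumes $nT$ examples, and a learner who could pool them would do better. The theorem concerns how much of their value can pass through one bit per example. Second, a mark may depend on the student's earlier examples, whereas the annotated examples in [13] are i.i.d. Theorem 4.4 gives an i.i.d. version for finite $\mathcal H$, with Poisson sample sizes and randomized decision functions.

Section 2 contains the definitions, and Section 3 reviews bounds for functions that fit a sample. Section 4 derives the upper bounds and Section 5 states the lower bounds. Section 6 concludes. The remaining proofs are in the appendices.

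**Previous work**
The oracle bound is due to Vapnik and Vashist [18]. Sharoni and Sabato [16] corrected the capacity estimate of [13] and showed that their worst-case bound for its algorithm improves on ERM only for correcting spaces of limited capacity. Lopez-Paz et al. [12] explain the benefit of distillation by assuming that the teacher learns at a fast rate. We know of no earlier distribution-free $1/n$ bound for a teacher who is trained under the same restrictions as her student.

Chains of learners appear in born-again networks [7] and in self-consuming training [19]. Hellman and Cover [10] studied testing two hypotheses with finite memory and unlimited data. The closest ideas to ours are the view of iterated Bayesian learning as a Gibbs sampler [9], and the replication of latent variables to sample from a power of a target function [6]. Theorem 4.4 adapts these ideas. They require a prior shared by all generations, while Theorem 4.3 does not. Our teacher resembles the admission rule of a loss network [11], and we analyze it by canonical paths [5].

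## 2 Definitions

Examples $(x,y)$ are drawn from an unknown distribution $\mathcal D$, and the loss $\ell$ has range $[0,1]$. Let $R(h)=\mathrm E\,\ell(h(x),y)$ and $R^*=\inf_{h\in\mathcal H}R(h)$. Let $V\ge1$ be the VC-dimension of the sets $\{(x,y,s):\ell(h(x),y)\le s\}$, $h\in\mathcal H$. For binary classification with the $0/1$ loss this is the VC-dimension of $\mathcal H$. We take $\mathcal H$ countable, only to ensure measurability. In Sections 3 and 4, $n\ge V$ is even.

To handle general losses, the student attaches to each example an independent *tolerance* $s$, uniform in $[0,1)$. Let $P$ be the law of $z=(x,y,s)$. We write $\bot$ for a blank.

**Definition 2.1** *A function $h$ fits $(x,y,s)$ if $\ell(h(x),y)\le s$. Every function fits $\bot$. A function fits a string of such entries if it fits each of them. A notebook $w=(w_1,\dots,w_n)$ is consistent if, for some $0\le k\le n$ and $h,h'\in\mathcal H$, the function $h$ fits $w_1,\dots,w_k$ and $h'$ fits $w_{k+1},\dots,w_n$.*

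Let $\Omega$ be the set of consistent notebooks. Erasing a slot preserves consistency.

Inherited ERM is the algorithm of Section 1 with this notion of consistency. The first teacher has an arbitrary fixed notebook in $\Omega$, for example the empty one. Student $T$ outputs any $\widehat h_T\in\mathcal H$ that fits one half of his notebook. Equivalently, he solves $\ell(h(x_i),y_i)\le x_i^*$ on that half, where $x_i^*=s_i$ for marked examples and $x_i^*=1$ for the others. For the $0/1$ loss the tolerances play no role.

Let $Q=\frac23\delta_\bot+\frac13P$ be a law for a single entry. The probability that $h$ fits an entry drawn from $Q$ is

$$a(h)=1-R(h)/3\in[2/3,1].$$

We put $a^*=1-R^*/3$ and denote by $Q_h$ the law $Q$ conditioned on being fitted by $h$.

The lower bounds apply to a wider family of protocols.

**Definition 2.2** *In a chain with $B$-bit messages, student $t$ receives a fresh sample $S_t\sim\mathcal D^n$ and a message $m_t=F_t(S_{t-1},m_{t-1},S_t)\in\{0,1\}^B$. He outputs a classifier $A_t(S_t,m_t)$, not necessarily in $\mathcal H$. The pair $(S_0,m_0)$ is fixed. The maps $F_t,A_t$ do not depend on $\mathcal D$, but may use shared randomness independent of the data.*

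Inherited ERM is such a chain with $B=n$.

## 3 Review of bounds for functions that fit a sample

Suppose that $h^*$ attains $R^*$. For a solution $h$ of (1), the set on which $h$ has a larger loss than $h^*$ contains no training example. These sets have VC-dimension at most $V$, so the classical bound for the separable case gives our benchmark.

**Theorem 3.1 ([2, 13, 18])** *There is a constant $K$ such that, with probability at least $1-\delta$, every solution $h$ of (1) satisfies $R(h)\le R^*+K\,(V\ln(3n/V)+\ln(1/\delta))/n$.*

In general the logarithm cannot be removed when an arbitrary solution is allowed [1].

We will condition on an event of exponentially small probability. We therefore need the exact exponential rate of the probability that a sample is fitted. For a string $w$ of $m$ entries let

$$\Lambda(w)=\sup\{a(h)^{-m}: h\text{ fits }w\},$$

with $\Lambda(w)=0$ if no function fits $w$. Its expectation is the Shtarkov integral [17] of the family $\{Q_h\}$. Let

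$$\Gamma=\min\{|\mathcal H|,\ (3n/V)^{2V}\}.$$

**Lemma 3.2** *If $0\le m\le n$ and $w\sim Q^m$, then $\mathrm E\,\Lambda(w)\le\Gamma$.*

**Proof** See Appendix A. The proof uses a long ghost sample, as in [3].

By Markov's inequality, for every $\alpha>0$,

$$Q^m\{w:\text{some }h\text{ with }a(h)\le\alpha\text{ fits }w\}\le\Gamma\alpha^m.\tag{2}$$

## 4 Upper Risk Bound

Let $\mu$ be the law $Q^n$ conditioned on $\Omega$, and let $Z=Q^n(\Omega)$. A notebook fitted by a single function is consistent, so

$$Z\ge (a^*)^n.\tag{3}$$

We show that teaching preserves $\mu$, that a notebook drawn from $\mu$ yields a good function, and that the chain approaches $\mu$.

Let $P_i$ be the Markov operator of the teacher's $i$-th step. Fix the other slots of a consistent notebook, and let $G$ be the set of examples that can be written into slot $i$ without losing consistency. Under $\mu$, the conditional law of this slot is proportional to $2\delta_\bot+P|_G$. The step sends $\bot$ to $dz\subset G$ with probability $P(dz)/2$, and sends every $z\in G$ to $\bot$. The two flows are equal. Hence $P_i$ is reversible with respect to $\mu$, and a full generation preserves $\mu$ exactly. This is why copying errors do not accumulate, even though the whole notebook is replaced.

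Fix $\epsilon>0$. Call a notebook *bad* if one of its halves is fitted by some $h$ with $R(h)>R^*+\epsilon$. Such a function has $a(h)\le a^*e^{-\epsilon/3}$. By (2), a given half has this property with $Q^n$-probability at most $\Gamma(a^*)^{n/2}e^{-n\epsilon/6}$.

If the notebook is consistent, its other half is a concatenation of two fitted strings. By (2) and a union bound over the cut, this has probability at most $(n/2+1)\Gamma^2(a^*)^{n/2}$. The halves are independent under $Q^n$. Summing over the two halves and using (3), we obtain

$$\mu(\text{bad})\le (n+2)\,\Gamma^3e^{-n\epsilon/6}.\tag{4}$$

The exponent is linear in $\epsilon$ for every distribution. This is the source of the fast rate.

It remains to bound the time needed to approach $\mu$. Let $\|\cdot\|$ be the norm of $L_2(\mu)$, and let $E_i$ be the conditional expectation given all slots except the $i$-th. The next lemma is the reason for allowing a cut in Definition 2.1: by moving the cut, a better function can replace a worse one slot by slot.

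**Lemma 4.1** *For every $f\in L_2(\mu)$,* $\ \mathrm{Var}_\mu f\le72\,n^2\Gamma^2\sum_{i=1}^n\|f-E_if\|^2$.

**Lemma 4.2** *For every $f\in L_2(\mu)$,* $\ \sum_{i=1}^n\|f-E_if\|^2\le3n^2\left(\|f\|^2-\|P_n\cdots P_1f\|^2\right)$.

**Proof** See Appendix B for both lemmas.

Let $\rho_t$ be the density, with respect to $\mu$, of the notebook of student $t$. During the first pass, the conditional law of each new entry given the past is at most $\delta_\bot+\frac12P=\frac32Q$. Therefore $\rho_1$ exists and $\rho_1\le(3/2)^n$, which gives $\|\rho_1-1\|^2\le(3/2)^n$.

By reversibility, $\rho_{t+1}=P_n\cdots P_1\rho_t$. Applying both lemmas to $f=\rho_t-1$ gives

$$\|\rho_T-1\|^2\le(3/2)^n\exp\!\left(-\frac{T-1}{216\,n^4\Gamma^2}\right).$$

For $T\ge540\,n^5\Gamma^2$ the right-hand side is at most $e^{-2n}$. The notebook of student $T$ is then bad with probability at most $\mu(\text{bad})+e^{-n}$.

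Choose $\epsilon$ so that the right-hand side of (4) equals $\delta/2$. If $\delta\ge2e^{-n}$, the failure probability is at most $\delta$. If $\delta<2e^{-n}$, then $\epsilon>1$ and no notebook is bad. We have proved our main result.

**Theorem 4.3** *Let the loss have range $[0,1]$ and VC-dimension $V$, let $n\ge V$ be even, and let $\Gamma=\min\{|\mathcal H|,(3n/V)^{2V}\}$. For every distribution, every consistent initial notebook, every $T\ge540\,n^5\Gamma^2$ and every $\delta\in(0,1)$, with probability at least $1-\delta$ every possible output of student $T$ in Inherited ERM satisfies*

$$R(\widehat h_T)\le R^*+\frac{18\ln\Gamma+6\ln\frac{2(n+2)}\delta}{n}\le R^*+\frac{36V\ln\frac{3n}V+6\ln\frac{2(n+2)}{\delta}}{n}.\tag{5}$$

Since $\ln(n+2)\le V\ln(3n/V)$, this is the bound of Theorem 3.1 up to a constant factor. The first teacher may be ignorant or misleading. No participant ever compares empirical risks: the algorithm only checks and solves systems of the form (1). For hyperplanes with the $0/1$ loss these are linear programs, so each generation takes polynomial time.

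For finite $\mathcal H$ there is a variant in which the teacher simply reports her own errors. Let $\mathcal G=\mathcal H\times\mathcal H\times\{0,\frac1n,\dots,1\}$ and $N=|\mathcal G|$. Attach to every example another independent uniform variable $u\in[0,1)$. The randomized function $g=(h,h',\lambda)$ uses $h$ if $u<\lambda$ and $h'$ otherwise, so $R(g)=\lambda R(h)+(1-\lambda)R(h')$.

Student $t$ receives a Poisson number of examples with mean $n$. The teacher marks those fitted by her own function $g_{t-1}$. The student draws $g_t$ uniformly from the elements of $\mathcal G$ that fit all marked examples. For the $0/1$ loss this is exactly (1) with $g_{t-1}$ in place of $h^*$. Given the teacher, the annotated examples are i.i.d.

**Theorem 4.4** *Let $\mathcal H$ be finite. For every distribution, every $g_0\in\mathcal G$ and every $T\ge11nN^2(2n+\ln N)$, this variant satisfies $R(g_T)\le R^*+\ln(2N/\delta)/n$ with probability at least $1-\delta$.*

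**Proof** See Appendix C.

## 5 When a chain of students is provably better than the regular ERM

In this section we consider binary classification with the $0/1$ loss. Without a teacher, every algorithm has worst-case excess risk of order at least $\sqrt{V/n}$ [4]. By Theorem 4.3, a long chain improves on this for every class, once $n$ is large compared with $V$. In general it cannot improve much further.

**Theorem 5.1** *For all $1\le V\le n$ and all $B$ there is a finite class of VC-dimension $V$ with the following property. Suppose that a student receives $n$ examples and $B$ bits from a teacher who knows both the sample and the distribution. Then for some distribution his expected excess risk is at least $V/(32n)$.*

**Proof** See Appendix D.

Thus, in the worst case over classes and distributions, a former student is as good as an omniscient teacher with the same number of bits, up to a logarithmic factor. The next theorem shows that the exponential length of the chain is also unavoidable.

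**Theorem 5.2** *There is a constant $V_0$ such that the following holds for all $n\ge V\ge V_0$. Let $\mathcal H$ consist of the $2^V$ coordinate functions on $\{-1,1\}^{2^V}$, a class of VC-dimension $V$. If $T,B\le2^{V/22}$, then for every chain with $B$-bit messages there is a distribution under which the expected excess risk of student $T$ is at least $\frac1{48}\sqrt{V/n}$.*

**Proof** See Appendix E.

For this class, with $V_0\le V\le n\le2^{V/22}$ and one bit per example, there are therefore two regimes. During the first $2^{V/22}$ generations no teaching rule improves the worst-case rate of the regular ERM by more than a constant factor. After $540\,n^54^V=2^{O(V)}$ generations, Inherited ERM has expected excess risk $O(V/n)$, by (5) with $\Gamma\le2^V$.

## 6 Conclusions

We showed that the rate of OracleERM does not require anybody to know the best decision function. For every bounded loss class of finite VC-dimension, a sufficiently long chain of students attains it with one bit per example. The mechanism is that teaching can condition the marked sample on being consistent, and this conditioning penalizes excess risk exponentially.

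Three questions remain. The first is whether some chain attains $O(V/n)$ for every class, without the logarithm. The second is to close the gap between $2^{\Omega(V)}$ and $n^{O(1)}(3n/V)^{O(V)}$ generations. The third is whether Theorem 4.3 holds for all VC classes when each mark depends only on its own example.

## References

[1] P. Auer and R. Ortner. A new PAC bound for intersection-closed concept classes. *Machine Learning*, 66, 2007.

[2] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36, 1989.

[3] L. Devroye. Bounds for the uniform deviation of empirical measures. *Journal of Multivariate Analysis*, 12, 1982.

[4] L. Devroye and G. Lugosi. Lower bounds in pattern recognition and learning. *Pattern Recognition*, 28, 1995.

[5] P. Diaconis and D. Stroock. Geometric bounds for eigenvalues of Markov chains. *Annals of Applied Probability*, 1, 1991.

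[6] A. Doucet, S. Godsill, and C. Robert. Marginal maximum a posteriori estimation using Markov chain Monte Carlo. *Statistics and Computing*, 12, 2002.

[7] T. Furlanello, Z. Lipton, M. Tschannen, L. Itti, and A. Anandkumar. Born again neural networks. In *ICML*, 2018.

[8] J. Gaitonde and E. Mossel. Comparison theorems for the mixing times of systematic and random scan dynamics. Preprint, 2024.

[9] T. Griffiths and M. Kalish. Language evolution by iterated learning with Bayesian agents. *Cognitive Science*, 31, 2007.

[10] M. Hellman and T. Cover. Learning with finite memory. *Annals of Mathematical Statistics*, 41, 1970.

[11] F. Kelly. Loss networks. *Annals of Applied Probability*, 1, 1991.

[12] D. Lopez-Paz, L. Bottou, B. Schölkopf, and V. Vapnik. Unifying distillation and privileged information. In *ICLR*, 2016.

[13] D. Pechyony and V. Vapnik. On the theory of learning with privileged information. In *NIPS*, 2010.

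[14] R. Raz. A time-space lower bound for a large class of learning problems. In *FOCS*, 2017.

[15] O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. In *NIPS*, 2014.

[16] M. Sharoni and S. Sabato. On the capacity limits of Privileged ERM. In *AISTATS*, 2023.

[17] Y. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission*, 23, 1987.

[18] V. Vapnik and A. Vashist. A new learning paradigm: Learning using privileged information. *Neural Networks*, 22, 2009.

[19] When does self-consuming training match the clean PAC rate? arXiv:2612.20411, 2026.

## Appendix A: Proof of Lemma 3.2

For $m=0$ we have $\Lambda=1$, so let $m\ge1$. Replacing the supremum by a sum gives $\mathrm E\Lambda\le|\mathcal H|$.

For the other bound, let $M=\lceil n^2/V\rceil$, so that $n\le M\le2n^2/V$. Extend $w$ to $M$ independent entries drawn from $Q$. Let $\widehat a(h)$ be the fraction of these $M$ entries fitted by $h$. Define $\widehat\Lambda$ as $\Lambda(w)$ with $\widehat a$ in place of $a$.

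Condition on the multiset of the $M$ entries. Their order is then uniformly random. By Sauer's lemma, $\mathcal H$ induces at most $(eM/V)^V$ sets of fitted entries. A set containing a fraction $\widehat a$ of the entries contains the first $m$ with probability at most $\widehat a^{\,m}$. Each set therefore contributes at most $1$ to the expectation, and $\mathrm E\widehat\Lambda\le(eM/V)^V$.

Now condition on $w$, and let $h$ fit $w$. Since $1-a(h)\le a(h)/2$,

$$\mathrm E[\widehat a(h)\mid w]=a(h)+\frac mM(1-a(h))\le a(h)\,e^{m/(2M)}.$$

Jensen's inequality gives $\mathrm E[\widehat\Lambda\mid w]\ge a(h)^{-m}e^{-m^2/(2M)}\ge a(h)^{-m}e^{-V/2}$. Taking the supremum over $h$ and then the expectation, we get

$$\mathrm E\Lambda\le e^{V/2}(eM/V)^V\le(2e^{3/2}n^2/V^2)^V\le(3n/V)^{2V}.\qquad\blacksquare$$

## Appendix B: Proofs of Lemmas 4.1 and 4.2

**Proof of Lemma 4.1** Fix $h_0\in\mathcal H$ with $R(h_0)\le R^*+1/n$. Every $g\in\mathcal H$ satisfies $a(h_0)\ge(1-\frac1{2n})a(g)$. Hence

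$$a(h_0)^{-j}\le2\,a(g)^{-j}\qquad(0\le j\le n).\tag{6}$$

Let $w\sim Q^n$ and $w'\sim Q_{h_0}^n$ be independent. The variance is the least mean square distance to a constant, so

$$Z\,\mathrm{Var}_\mu f\le\mathrm E\left[\mathbf 1_\Omega(w)\,(f(w)-f(w'))^2\right].\tag{7}$$

*The path.* For each $w\in\Omega$ choose a cut $k$ and functions $h,h'$ as in Definition 2.1, say the first such triple in a fixed enumeration. Let $g$ be the one of $h,h'$ with the larger value of $a$, with ties going to $h$. Call its block the *better* block and the other one the *worse* block. The *type* of $w$ consists of $k$ and the side of the better block. There are at most $2(n+1)\le3n$ types.

We join $w$ to $w'$ in two phases.

1. Starting at the cut and moving outwards, replace the entries of the worse block one at a time by independent draws from $Q_g$. At the end, $g$ fits the whole notebook.
2. For $i=1,\dots,n$, replace the $i$-th entry by $w'_i$.

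All intermediate notebooks are consistent: the witnesses are $h,h'$ in the first phase and $h_0,g$ in the second. The path has at most $2n$ steps and changes each slot at most twice. The type determines which slot is changed at each step.

*The law of one step.* Fix a type and a step. Let $v$ be the notebook before the step, $i$ the slot that is changed, and $b$ its new entry. Let $I_1$ and $I_2$ be the sets of slots, in the worse and the better block respectively, whose original entries have already been replaced in $v$. These are fixed disjoint sets. Put $r=|I_1|+|I_2|$.

The pair $(v,b)$ consists of $n-r$ original entries and $r+1$ new ones. Given $w$, the new entries are independent with laws $Q_g$ or $Q_{h_0}$, and at most $n$ of them have the latter law. By (6), their joint density with respect to $Q^{r+1}$ is at most

$$2\,a(g)^{-r-1}\le3\,a(g)^{-r}\le3\,\Lambda(w_{I_1})\Lambda(w_{I_2}).$$

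The last inequality holds because $g$ fits $w_{I_2}$, while $w_{I_1}$ is fitted by a function whose value of $a$ is at most $a(g)$.

Under $Q^n$, the strings $w_{I_1}$ and $w_{I_2}$ and the remaining original entries are independent. By Lemma 3.2, for every $\psi\ge0$,

$$\mathrm E\left[\mathbf 1\{w\in\Omega\text{ has the given type}\}\,\psi(v,b)\right]\le3\Gamma^2\int\psi\,dQ^{n+1}.\tag{8}$$

*Summation.* Write $v^{i,b}$ for $v$ with its $i$-th entry replaced by $b$, and take

$$\psi(v,b)=\mathbf 1_\Omega(v)\,\mathbf 1_\Omega(v^{i,b})\,\big(f(v)-f(v^{i,b})\big)^2.$$

Given the other slots, let $q\le1$ be the $Q$-probability that slot $i$ completes a consistent notebook. Let $\sigma^2$ be the conditional variance of $f$ under $\mu$. Then

$$\int\psi\,dQ^{n+1}=\int2q^2\sigma^2\,dQ^{n-1}\le2\int q\,\sigma^2\,dQ^{n-1}=2Z\,\|f-E_if\|^2 .$$

Apply the Cauchy–Schwarz inequality along the path in (7), and then apply (8) to each type and step. This gives

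$$Z\,\mathrm{Var}_\mu f\le 2n\cdot3n\cdot3\Gamma^2\cdot2\cdot2Z\sum_i\|f-E_if\|^2 .\qquad\blacksquare$$

**Proof of Lemma 4.2** Comparisons of this kind between a systematic scan and single-site updates are known; see [8]. We first show that

$$\|P_if-E_if\|\le\tfrac12\|f-E_if\|.\tag{9}$$

Fix the other slots, let $G$ be as in Section 4, and put $p=P(G)$. We may assume that $p>0$ and that $f$ has conditional mean zero. With $c=f(\bot)$, this means $\int_Gf\,dP=-2c$. Then $P_if=c$ on $G$ and $P_if(\bot)=-pc/2$.

With respect to $2\delta_\bot+P|_G$, the squared norm of $P_if$ is $p(1+p/2)c^2$. By Cauchy–Schwarz, that of $f$ is at least $2c^2+4c^2/p=\frac4p(1+p/2)c^2$. So the first is at most $p^2/4$ times the second, which proves (9).

Let $f_0=f$, $f_i=P_if_{i-1}$ and $e_i=\|f_{i-1}-E_if_{i-1}\|$. Since $E_iP_i=E_i$, inequality (9) gives

$$\|f_{i-1}\|^2-\|f_i\|^2\ge\tfrac34e_i^2,\qquad\|f_i-f_{i-1}\|\le\tfrac32e_i .$$

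The operator $I-E_i$ is a contraction, so $\|f-E_if\|\le e_i+\|f-f_{i-1}\|\le\frac32\sum_je_j$. Therefore

$$\|f-E_if\|^2\le\tfrac94\,n\sum_je_j^2\le3n\left(\|f\|^2-\|f_n\|^2\right).$$

Summing over $i$ completes the proof. $\blacksquare$

## Appendix C: Proof of Theorem 4.4

Let $S$ be a Poisson sample with mean size $n$, and let $N(S)$ be the number of elements of $\mathcal G$ that fit it. The examples marked by $g$ are distributed as $S$ conditioned on being fitted by $g$. This event has probability $e^{-nR(g)}$. The transition matrix $\mathsf K$ of the chain therefore satisfies

$$e^{-nR(g)}\,\mathsf K(g,g')=\mathrm E\left[\frac{\mathbf 1\{g\text{ fits }S\}\,\mathbf 1\{g'\text{ fits }S\}}{\max(N(S),1)}\right].$$

The right-hand side is a Gram matrix. So $\mathsf K$ is reversible with respect to $\pi(g)\propto e^{-nR(g)}$, and its eigenvalues are nonnegative. Also $\pi\{R(g)>R^*+\epsilon\}\le Ne^{-n\epsilon}$.

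Call $g,g'$ *neighbors* if they use the same function outside a set of $u$ of measure at most $1/n$. For neighbors, $g'$ fits all examples marked by $g$ with probability at least $1/e$. Hence $\mathsf K(g,g')\ge1/(eN)$.

Every $g=(h,h',\lambda)$ is joined to $g^*=(h^*,h^*,1)$ by a path of neighbors on which the risk never increases. First move $\lambda$ until only the better function $\bar h$ of $h,h'$ is used. Then pass to $(h^*,\bar h,0)$, raise $\lambda$ to $1$, and pass to $g^*$. After deleting loops, the path has at most $2n+2\le4n$ edges, all distinct, and every vertex on it has mass at least $\pi(g)$.

Let $\mathcal E(f)=\frac12\sum_{g,g'}\pi(g)\mathsf K(g,g')(f(g)-f(g'))^2$. Cauchy–Schwarz along the path gives $\pi(g)(f(g)-f(g^*))^2\le4enN\,\mathcal E(f)$. Summing over $g$ shows that the spectral gap is at least $1/(11nN^2)$.

Since $\pi(g_0)\ge e^{-n}/N$, the density of $g_T$ is within $\sqrt{Ne^n}\,e^{-T/(11nN^2)}\le e^{-n}$ of $1$ in $L_2(\pi)$. Take $\epsilon=\ln(2N/\delta)/n$ and conclude as for Theorem 4.3. $\blacksquare$

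## Appendix D: Proof of Theorem 5.1

We use the augmented indexing construction from one-way communication complexity. Let $k=8(B+1)$. The domain consists of a point $\circ$ and $V$ trees. Tree $v$ consists of the pairs $(v,\tau)$, where $\tau$ is a nonempty binary string of length at most $k$.

For $\sigma=(\sigma^1,\dots,\sigma^V)\in(\{0,1\}^k)^V$, let $h_\sigma(v,\tau)=1$ if $\tau$ is a prefix of $\sigma^v$, and let $h_\sigma=-1$ elsewhere. A set with one point in each tree is shattered, and two points of the same tree are not. So the VC-dimension is $V$.

The distribution $\mathcal D_\sigma$ gives mass $1/(2n)$ to each tree and the rest to $\circ$. Inside tree $v$ it draws a uniform level $i\le k$ and a uniform bit $b$, and takes $\tau=\sigma^v_1\cdots\sigma^v_{i-1}b$. Labels are given by $h_\sigma$, so $R^*=0$.

Draw $\sigma$ uniformly and fix the student's randomness. With probability at least $1/2$ the sample misses tree $v$. Given such a sample, $\sigma^v$ is uniform and the student has at most $2^B$ possible outputs.

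The error of a fixed output inside tree $v$ is an average of $k$ variables in $[0,1]$, one per level. The $i$-th is determined by $\sigma^v_1,\dots,\sigma^v_i$. Given the earlier bits it has mean $1/2$, since flipping $\sigma^v_i$ flips both labels at that level. By the Azuma–Hoeffding inequality, this error is below $1/4$ with probability at most $e^{-k/8}$.

Since $2^Be^{-k/8}\le1/2$, with probability at least $1/2$ all possible outputs have error at least $1/4$ in tree $v$. The expected risk, averaged over $\sigma$, is thus at least $V\cdot\frac1{2n}\cdot\frac12\cdot\frac12\cdot\frac14=\frac V{32n}$. $\blacksquare$

## Appendix E: Proof of Theorem 5.2

We use the hide-and-seek distributions of [15] and truncate likelihood ratios in the spirit of [14]. The extra difficulty is that each message depends on two consecutive samples.

*Setup.* Put $d=2^V$, $W=\lfloor2^{V/22}\rfloor$, $A=W^3$ and $\epsilon=\sqrt{\ln W/n}<1$. Then $T,B\le W$ and $d\ge W^{22}$. Let $\mathcal D_0$ be uniform on $\{-1,1\}^d\times\{-1,1\}$. For $1\le j\le d$, let $\mathcal D_j$ have density $1+\epsilon\,yx^{(j)}$ with respect to $\mathcal D_0$.

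Under $\mathcal D_j$, a classifier $f$ has excess risk $\frac\epsilon2(1-\mathrm E[f(x)x^{(j)}])\ge0$. Say that $f$ *finds* $j$ if $\mathrm E[f(x)x^{(j)}]\ge1/2$. By Bessel's inequality a classifier finds at most four indices. If it does not find $j$, its excess risk under $\mathcal D_j$ is at least $\epsilon/4$.

Fix the shared randomness. All expectations and probabilities below are under $\mathcal D_0$ unless stated otherwise. Let $L_j^t=\prod_{(x,y)\in S_t}(1+\epsilon yx^{(j)})$ and $\bar L^t_j=\min(L_j^t,A)$. The variables $L_j^t$ are independent over $j$ and $t$. They have mean $1$ and second moment $(1+\epsilon^2)^n\le W$. Since $L-\bar L\le L^2/A$, we get $1-W^{-2}\le\mathrm E\bar L_j^t\le1$.

Let $\xi_t=(S_t,m_t)$. Define $\lambda_j^0=1$ and

$$\kappa_j^t=\mathrm E[\lambda_j^{t-1}\mid\xi_t],\qquad\lambda_j^t=\min(\kappa_j^t,2)\,\bar L_j^t\in[0,2A].$$

The likelihood ratio of $\xi_t$ under $\mathcal D_j$ obeys the same recursion without the two truncations. By induction it is at least $\lambda_j^t$. In particular $\mathrm E\lambda_j^t\le1$. We show that the truncations lose little mass.

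*A fixed set of indices gains little weight.* Let $\theta=4W$ and $r=4W^{14}$. For a set $J$ of $r$ indices put $\lambda_J^t=\frac1r\sum_{j\in J}\lambda_j^t$. We have $\lambda_j^t\le\mathrm E[\lambda_j^{t-1}\bar L_j^t\mid\xi_t]$. Given $\xi_{t-1}$, the variables $\lambda_j^{t-1}\bar L_j^t$ are independent, lie in $[0,2A^2]$, and have means at most $\lambda_j^{t-1}$. By Jensen's inequality and Hoeffding's lemma,

$$\mathrm Ee^{\theta\lambda_J^t}\le\mathrm E\exp\Big(\frac\theta r\sum_{j\in J}\lambda_j^{t-1}\bar L_j^t\Big)\le e^{\theta^2A^4/(2r)}\,\mathrm Ee^{\theta\lambda_J^{t-1}}.$$

Hence $\mathrm Ee^{\theta\lambda_J^t}\le e^{3\theta/2}$ for all $t\le W$.

*Few indices are truncated.* Call a value $(S,m)$ of $\xi_t$ *heavy* if $\kappa_j^t>2$ for at least $r$ indices. For a heavy value, let $J$ consist of $r$ such indices. By Jensen's inequality and the independence of $S_t$ from $\xi_{t-1}$,

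$$\Pr(m_t=m\mid S_t=S)\,e^{2\theta}\le\mathrm E\big[e^{\theta\lambda_J^{t-1}}\mathbf 1\{m_t=m\}\mid S_t=S\big]\le e^{3\theta/2}.$$

For each $S$ there are at most $2^W$ messages. So $\xi_t$ is heavy with probability at most $2^We^{-2W}\le e^{-W}$.

*The lost mass.* We have $\mathrm E[\kappa_j^t\bar L_j^t]=\mathrm E\lambda_j^{t-1}\,\mathrm E\bar L_j^t\ge\mathrm E\lambda_j^{t-1}-W^{-2}$. We also have $\kappa_j^t\bar L_j^t-\lambda_j^t\le2A^2\,\mathbf 1\{\kappa_j^t>2\}$. Averaging over $j$ and summing over $t\le T$ gives

$$\frac1d\sum_j\left(1-\mathrm E\lambda_j^T\right)\le W\left(W^{-2}+2A^2\Big(\frac rd+e^{-W}\Big)\right)\le\frac9W+2W^7e^{-W}.$$

*Conclusion.* Under $\mathcal D_j$, student $T$ finds $j$ with probability at most $\mathrm E[\lambda_j^T\mathbf 1\{\text{he finds }j\}]+1-\mathrm E\lambda_j^T$. The average of this quantity over $j$ is at most

$$\frac{8A}d+\frac9W+2W^7e^{-W},$$

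which is below $1/2$ for large $V$. This holds for every value of the shared randomness, and hence on average over it. So for some $j$ the expected excess risk is at least $\epsilon/8$. Finally, $\ln W\ge V/36$ for large $V$, which gives $\epsilon/8\ge\frac1{48}\sqrt{V/n}$. $\blacksquare$
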